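# Coverage Sets the Exponent: Sharp Rates for Semi-Supervised Learning with Label-Preserving Strong Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of SemiFL assumes that augmentations of confidently labeled inputs cover the data distribution. We determine what this coverage is worth when augmentation preserves labels and class probabilities, and an accurate pilot estimate is available on the confident inputs. For binary classification over Hölder classes with a margin condition, the coverage *constant* $\kappa$ enters the minimax *exponent*, through the root $p$ of $(p-1)^{p-1}/p^p=\kappa$. Above a critical coverage, unlabeled examples are as valuable as labeled ones. Below it, the effective sample size is the larger of a fractional power of the unlabeled sample size and a weighted geometric mean of the two sample sizes. Our bounds match up to constants, except for a logarithmic factor at the critical coverage. We also find the exact worst-case convergence rate, in rounds, of a population version of alternate training with soft pseudo-labels. The same examples show that the risk bound stated for SemiFL needs an additional assumption to control the bias caused by confidence thresholding.

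## 1 Introduction

In semi-supervised federated learning, a server holds a few labeled examples and its clients hold many unlabeled ones. SemiFL [1], like FixMatch [2], assigns pseudo-labels to the inputs on which the current model is confident, and then trains on strongly augmented versions of those inputs. Diao, Ding, and Tarokh [1] explain its success by *adequate transmission*: the augmentations of confident inputs cover the test distribution. They state an excess risk bound of order
$$
n_u^{-q(\alpha+1)/\{q(\alpha+3+v+s)+d\}}. \tag{1}
$$
Here $n_u$ is the number of unlabeled examples, $d$ the dimension, $q$ the smoothness, and $\alpha$ the margin exponent. The exponents $v$ and $s$ describe how coverage decays as the confidence threshold tightens. The constants in the coverage assumption affect only the prefactor.

An ambiguous input, however, can be the augmentation of either a confident input or another ambiguous input. Thresholding keeps only the first kind, and their labels need not be representative. To remove this bias, a learner must also pass label information through ambiguous inputs, and errors can spread along the way. This raises the question: *How much is an unlabeled example worth when augmentations of confident inputs cover only a fraction $\kappa$ of the data distribution?*

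We answer it for augmentations that preserve labels and class probabilities, given a pilot estimate that is accurate on the confident inputs. Our contributions are as follows.

- We prove minimax upper and lower bounds for Hölder classes that match up to constants for every $\kappa\in(0,1)$ but one. At that critical value they differ by a logarithmic factor. Above it, the rate is that of supervised learning with $n_u$ labels. Below it, the exponent varies continuously with $\kappa$.
- Below the critical value, we identify a range in which $n_l$ labeled and $n_u$ unlabeled examples together are worth $n_u^{\theta}n_l^{1-\theta}$ labels, for an explicit $\theta$. This is polynomially better than using either sample alone.
- For population-level alternate training with soft pseudo-labels and an exact pilot, we show that the worst-case excess risk after $T$ rounds is of order $\lambda^{-(1+\alpha)T}$, where $\lambda^\alpha(\lambda-1)=\kappa$.
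- We show that (1) can be improved in our model when $\kappa$ is large. When $\kappa$ is small and labels are few, no learner attains (1) uniformly, even under all the assumptions stated in [1].

Section 2 discusses earlier work. Section 3 gives the model, the theorems, and the estimator. Section 4 constructs the hard examples and compares them with (1), and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Related Work

**Semi-Supervised Learning with Augmentation.** The closest work is [1], from which we take the model and the idea of alternate training. Wei et al. [4] analyze self-training with deterministic labels under an expansion assumption, and the expansion constant multiplies their error bounds. Oberman [5] obtains a transductive $O(1/n_l)$ bound, plus a graph-cut term, on the augmentation graph. Neither result treats the selection bias studied here, and we know of no earlier rate for augmentation whose exponent depends on a coverage constant. Propagation of soft labels from a clamped set goes back to Zhu et al. [6].

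**Nonparametric Classification.** With $n$ labels and no lower bound on the input density, the minimax rate is $n^{-(1+\alpha)/(\alpha+2+d/q)}$, by Audibert and Tsybakov [3, Theorems 4.1 and 4.2]. This is our benchmark. Rates that multiply powers of two sample sizes also occur under covariate shift [7], where both samples are labeled and the effect comes from their densities.

**Conditional Moment Equations.** Our basic identity resembles a Bellman equation. Chen and Qi [8] show that policy evaluation has the ordinary regression rate when there is discounting and the densities are bounded above and below. We have neither property. Geometric amplification of errors is known in offline reinforcement learning [9]. Our estimator borrows the idea of testing residuals at all scales from Nemirovski [10].

## 3 Method

### 3.1 Problem

Inputs lie in $[0,1]^d$, labels lie in $\{0,1\}$, and $m(x)=\mathbb P(Y=1\mid X=x)$. The learner receives $n_l$ labeled examples with input distribution $P_l$, and $n_u\ge n_l\ge1$ unlabeled inputs from $P_u$, all independent. We pool the clients' data, so our lower bounds apply to every federated protocol.

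A function $f$ defines the classifier $\mathbf 1\{f>1/2\}$. We write $\mathcal R(f)$ for its excess risk over the Bayes classifier under $P_l$.

Strong augmentation is a Markov kernel $K$. Throughout, $X\sim P_u$ and $\tilde X\sim K(X,\cdot)$. The learner also has a fixed pilot estimate $m_0$, with values in $[0,1]$, and a threshold $\delta\in(0,1/2)$. The confident set and the measure it transmits are
$$
H=\{\min(m_0,1-m_0)\le\delta\},\qquad \nu(B)=\mathbb P(X\in H,\ \tilde X\in B).
$$
We make five assumptions.

**(B1)** $\mathbb E[m(X)\mid\tilde X]=m(\tilde X)$.

*Explanation of (B1).* This holds if $\tilde X$ inherits the label of $X$ and $m$ remains the correct class probability for augmented inputs. Both properties are assumed in [1], but the first only for confident $X$. Section 4 shows that with this weaker version, unlabeled data can be useless.

**(B2)** $\nu\ge\kappa P_u$ and $\nu\ge\kappa'P_l$ as measures, where $0<\kappa'\le\kappa<1$.

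*Explanation of (B2).* When $P_l=P_u$, this is adequate transmission at a fixed threshold, stated for all Borel sets. Only $\kappa$ will affect the exponents.

**(B3)** $P_l(|m-1/2|\le t)\le c_*t^\alpha$ for all $t>0$, where $\alpha>0$ and $c_*\ge2^\alpha$.

**(B4)** $m$ belongs to a known class $\mathcal F$ of measurable $[0,1]$-valued functions. For each $\gamma\in(0,1]$, the class contains a sup-norm $\gamma$-net with at most $\exp(A\gamma^{-D})$ elements, where $D>0$.

*Explanation of (B4).* Let $\Sigma(q,L)$ consist of the $[0,1]$-valued functions of $C^q$ Hölder norm at most $L$. It satisfies (B4) with $D=d/q$, for every $q>0$ [11].

**(B5)** $|m_0-m|\le\epsilon$ on $H$, for a known $\epsilon\ge0$.

Constants $c,C>0$ may depend on the fixed parameters of the model. They never depend on $n_l$, $n_u$, $\epsilon$, or the number of rounds.

### 3.2 Minimax Analysis of Strong Data Augmentation

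For $p>1$, let
$$
c_p=\frac{(p-1)^{p-1}}{p^p}.
$$
This decreases strictly from $1$ to $0$, since $(\log c_p)'=\log(1-1/p)$. Define $p_\kappa$ by $c_{p_\kappa}=\kappa$, and put $p_0=2+D$. As $\kappa\to0$, we have $p_\kappa\sim1/(e\kappa)$. The *effective sample size* is
$$
N=\begin{cases}
n_u, & p_\kappa\le p_0,\\[3pt]
\max\left\{n_u^{\theta}n_l^{1-\theta},\ n_u^{(\alpha+p_0)/(\alpha+p_\kappa)}\right\}, & p_\kappa>p_0,
\end{cases}
\qquad\text{where }\ \theta=\frac{D}{p_\kappa-2}.
$$

**Theorem 1.**

(a) *Assume (B1)–(B5) and $p_\kappa\ne p_0$. The estimator of Section 3.4 satisfies*
$$
\mathbb E\,\mathcal R(\hat f)\le C\left(N^{-(1+\alpha)/(\alpha+p_0)}+\epsilon^{1+\alpha}\right).
$$
*If $p_\kappa=p_0$, the same holds with $n_u/\log^{p_0+1}(3n_u)$ in place of $N$.*

(b) *Let $\mathcal F=\Sigma(q,L)$ and $D=d/q$, with $L\ge L_0(q,d)$. For all $n_u\ge n_l\ge1$, there are a pilot $m_0$ and a kernel $K$ with the following property. Every learner, even one that knows $K$, has*
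$$
\mathbb E\,\mathcal R(\hat f)\ge c\,N^{-(1+\alpha)/(\alpha+p_0)}
$$
*on some instance satisfying (B1)–(B5) with $\epsilon=0$ and $P_l=P_u$.*

For these Hölder classes, with $\epsilon\le N^{-1/(\alpha+p_0)}$, the theorem gives three regimes.

| Coverage | Labeled sample | Minimax excess risk |
|---|---|---|
| $\kappa>c_{p_0}$ | any | $n_u^{-(1+\alpha)/(\alpha+p_0)}$ |
| $\kappa<c_{p_0}$ | $n_l\le n_u^{(\alpha+2)/(\alpha+p_\kappa)}$ | $n_u^{-(1+\alpha)/(\alpha+p_\kappa)}$ |
| $\kappa<c_{p_0}$ | $n_l\ge n_u^{(\alpha+2)/(\alpha+p_\kappa)}$ | $(n_u^\theta n_l^{1-\theta})^{-(1+\alpha)/(\alpha+p_0)}$ |

The second exponent involves neither dimension nor smoothness. For a numerical example, take $d=q$. The critical coverage is then $4/27$, and at $\kappa=27/256$ the third regime has $N=\sqrt{n_ln_u}$.

### 3.3 Alternate Training

Consider an idealized form of alternate training. In each round, the clients give *every* input the soft label of the global model, and the new model is the population regression of these labels on the augmented inputs. The server then restores the pilot on $H$. Thus $f_0=m_0$ and
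$$
f_{k+1}(x)=\begin{cases}m_0(x),&x\in H,\\ \mathbb E[f_k(X)\mid\tilde X=x],&x\notin H.\end{cases}
$$
By (B2), these functions are well defined almost everywhere under $P_u$ and $P_l$.

**Theorem 2.** *Let $\lambda>1$ solve $\lambda^\alpha(\lambda-1)=\kappa$. Under (B1)–(B3) and (B5),*
$$
\mathcal R(f_T)\le C(\epsilon+\lambda^{-T})^{1+\alpha}\qquad\text{for all }T\ge0.
$$
*For every $T$, there is an instance satisfying these assumptions, with $\epsilon=0$, $P_l=P_u$, and $m\in\Sigma(q,L_0)$, on which $\mathcal R(f_T)\ge c\lambda^{-(1+\alpha)T}$.*

The proof shows that one round multiplies the $p$-th power of the $L^p(\nu)$ error beyond $\epsilon$ by at most $c_p/\kappa$. This is a contraction when $p>p_\kappa$. Regression noise is naturally measured at the exponent $p_0$, and the transition in Theorem 1 occurs where the two exponents meet.

### 3.4 The Algorithm

For each $j\ge0$, fix a $2^{-j}$-net $\mathcal F_j\subset\mathcal F$ as in (B4), and define the test sets
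$$
\mathcal A_j=\bigl\{\{f-f'>i2^{-j}\}:\ f,f'\in\mathcal F_j,\ i\in\mathbb Z\bigr\}.
$$
There are at most $(2^{j+1}+2)|\mathcal F_j|^2$ such sets, so $\log|\mathcal A_j|\le C2^{jD}$.

Draw one augmentation $\tilde X_i$ of each unlabeled input $X_i$. With the convention $0/0=0$, the inconsistency of $f$ is
$$
S(f)=\sup_{j\ge0}\max_{B\in\mathcal A_j}
\frac{\bigl|\sum_i(f(\tilde X_i)-f(X_i))\mathbf 1_B(\tilde X_i)\bigr|}{\bigl(2^{jD}\sum_i\mathbf 1_B(\tilde X_i)\bigr)^{1/2}}.
$$
Put $t=N^{-1/(\alpha+p_0)}$. Let $h=1$ if $p_\kappa\le p_0$, and let $h=t\,(n_u/N)^{1/(p_\kappa-p_0)}$ otherwise. We check in (4) that $h\le1$.

> **Algorithm 1**
>
> 1. Cover $\{f\in\mathcal F:|f-m_0|\le\epsilon\text{ on }H\}$ by at most $\exp(Ch^{-D})$ nonempty subsets, called cells, of sup-norm diameter at most $h$. If $h=1$, use a single cell.
> 2. *Unlabeled data.* In each cell, choose a candidate whose inconsistency is within $1$ of the infimum over that cell.
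> 3. *Labeled data.* Return a candidate $\hat f$ with the fewest classification errors on the labeled sample.

The cells are separable and $S$ is continuous in the sup norm, so these choices can be made measurably. The labels determine the function at the coarse resolution $h$, and the unlabeled data supply the finer detail.

## 4 Examples

**The cascade.** Fix a smooth function $m^\circ:[0,1]^d\to[0,1]$ that equals $0$ on $H_0=\{x_1\le1/5\}$, equals $1$ on $H_1=\{x_1\ge4/5\}$, and equals $1/2$ on the slab $\{2/5\le x_1\le3/5\}$. Let $L_0$ be its $C^q$ norm plus one. The pilot $m_0$ is $0$ on $H_0$, $1$ on $H_1$, and $1/2$ elsewhere. Hence $H=H_0\cup H_1$ at every threshold.

The parameters of the construction are $h\in(0,1]$, $\lambda>1$, an integer $T\ge0$, and $w>0$. Put $J=\lceil h^{-d/q}\rceil$. The slab contains $J$ disjoint cubes of side at least $ch^{1/q}$. Rescale a fixed smooth bump to obtain nonnegative functions $\varphi_1,\dots,\varphi_J$ supported in these cubes, each of height $u=bh$. For a sufficiently small constant $b\le1/4$,
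$$
m_\sigma=m^\circ+\sum_j\sigma_j\varphi_j\in\Sigma(q,L_0)\qquad\text{for every }\sigma\in\{-1,1\}^J.
$$
For $0\le k\le T$, let
$$
u_k=u\lambda^{k-T},\qquad w_k=w\Bigl(\frac{\kappa}{\lambda-1}\Bigr)^k,
$$
and choose a point $x_{j,k}$ with $\varphi_j(x_{j,k})=u_k$. Define $P_\sigma=P_l=P_u$ and $K$ as follows.

- The point $x_{j,k}$ has mass $w_k$. Augmentation sends it to $x_{j,k-1}$ if $k\ge1$, and fixes it if $k=0$.
- Each $x_{j,k}$ has two *feeder* points of its own, one in $H_0$ and one in $H_1$. Their total mass is $\kappa w_k/(1-\kappa)$. A feeder stays fixed with probability $\kappa$, and otherwise moves to $x_{j,k}$.
- For $k<T$, the two feeders have equal mass. For $k=T$, the feeder in $H_1$ has the share $1/2+\sigma_ju$.
- The remaining mass lies at one further point of $H_1$. Augmentation fixes this point and all points not yet mentioned.

We require
$$
J\sum_kw_k\le(1-\kappa)/2, \tag{2}
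$$
so at least half of the mass lies in $H$. Neither $K$ nor $m_0$ depends on $\sigma$.

The pilot is exact on $H$. Assumption (B2) holds because $\nu(\{x_{j,k}\})=\kappa w_k$, and each point of $H$ keeps at least a fraction $\kappa$ of its mass.

To verify (B1), note that mass which stays fixed contributes no residual. The feeders of $x_{j,T}$ deliver the correct mean $1/2+\sigma_ju$. For $k<T$, the point $x_{j,k}$ receives mass $\kappa w_k$ with mean $1/2$, and mass $w_{k+1}$ with mean $1/2+\sigma_ju_{k+1}$. Their average is correct because
$$
w_{k+1}u_{k+1}=(\kappa w_k+w_{k+1})u_k.
$$
Finally, since $c_*\ge2^\alpha$, assumption (B3) reduces to
$$
J\sum_{k:\,u_k\le x}w_k\le c_*x^\alpha\qquad(0<x<1/2). \tag{3}
$$

In the unlabeled data, the sign $\sigma_j$ is visible only at the feeders of level $T$. Each step down divides the signal by $\lambda$ and multiplies the affected mass by $(\lambda-1)/\kappa$. The largest possible value of $\log((\lambda-1)/\kappa)/\log\lambda$ is $p_\kappa$.

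**Comparison with the SemiFL bound.** Let $q\le1$. A cascade satisfying (2) and (3) also satisfies assumptions (A1)–(A7) of [1], with the augmented label equal to the original one.

- (A1) holds for every $s>0$, since $m\in\{0,1\}$ on half of the mass.
- (A2) and the calibration of augmented labels follow from label preservation and (B1).
- (A3) holds with $v=0$, and (A4) and (A5) are the margin and smoothness conditions.
- (A6) holds with an arbitrary exponent, since the pilot is exact on $H$.
- (A7) then holds for $s\le\alpha$, provided the pilot's nominal sample size is a positive power of $n_u$.

The exponent in (1) equals $(1+\alpha)/(\alpha+p_0+1+v+s)$. If $p_\kappa>p_0+1+s$ and the total number of labels is at most $n_u^{(\alpha+2)/(\alpha+p_\kappa)}$, Theorem 1(b) shows that no learner attains it uniformly. Conversely, suppose (B1)–(B5) hold, $p_\kappa<p_0+1+v+s$, and the pilot is as accurate as (A6) and (A7) require. Then Theorem 1(a) is of smaller order than (1).

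**Thresholding alone is inconsistent.** Take one fixed cascade with $h=1$, $T=1$, and small $w$, for any $\kappa\in(0,1)$. The confident inputs that are augmented to $x_{1,0}$ carry pseudo-labels that are fair coin flips. Train the kernel classifier of [1] on the pseudo-labeled pairs alone, which its theorem allows, with bandwidth tending to zero. It misclassifies $x_{1,0}$ with probability tending to $1/2$, so its expected excess risk does not vanish.

The proof in [1] applies the calibration of augmented labels to the pairs that *survive thresholding*. Assuming calibration for those pairs is a different hypothesis, which rules out selection bias. Our examples do not contradict (1) under that hypothesis.

**Label preservation on $H$ is not enough.** Take $T=0$ and give the two feeders equal mass. When $X=x_{j,0}$, let the augmented label have mean $1/2+(1+\kappa)\sigma_ju$ instead of $m_\sigma(X)$. Augmented labels are still calibrated, and (A1)–(A7) hold as above. But the law of the unlabeled data no longer depends on $\sigma$. The argument of Appendix C, with $h=t=n_l^{-1/(\alpha+p_0)}$, gives the lower bound $c\,n_l^{-(1+\alpha)/(\alpha+p_0)}$ for every $n_u$.

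## 5 Conclusion

When strong augmentation preserves labels and class probabilities, and the pilot is accurate where it is confident, the coverage constant determines the minimax exponent. It also determines how labeled and unlabeled samples combine, and how fast idealized alternate training converges.

A logarithmic gap remains at $\kappa=c_{p_0}$. Algorithm 1 establishes a statistical limit, and we make no claim about its computational or communication cost. Theorem 2 concerns one population iteration and is not a round lower bound for arbitrary protocols.

# Appendix

## A Background

**The choice of $h$.** Suppose $p_\kappa>p_0$. Then
$$
t\le h\le1,\qquad h^{p_\kappa-p_0}=n_ut^{\alpha+p_\kappa},\qquad
n_lt^{\alpha+2}h^D=\Bigl(\frac{n_u^\theta n_l^{1-\theta}}N\Bigr)^{1/(1-\theta)}\le1. \tag{4}
$$
The two identities follow by substitution, using $D/(p_\kappa-p_0)=\theta/(1-\theta)$. The bounds on $h$ follow from $n_u^{(\alpha+p_0)/(\alpha+p_\kappa)}\le N\le n_u$. If $h<1$, then $N=n_u^\theta n_l^{1-\theta}$, so the last inequality in (4) is an equality.

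**An elementary inequality.** Maximizing over $y$ gives a form of Young's inequality:
$$
(x-y)y^{p-1}\le c_px^p\qquad(x,y\ge0). \tag{5}
$$
Equality holds at $x/y=p/(p-1)$. With $\lambda=p/(p-1)$, we therefore have $c_p=(\lambda-1)\lambda^{-p}$.

**From estimation to classification.** Wherever $f$ and $m$ classify differently, $|m-1/2|\le|f-m|$. By (B3), for every $\tau>0$,
$$
\mathcal R(f)\le2c_*\tau^{1+\alpha}+2\int|f-m|\,\mathbf 1\{|f-m|>\tau\}\,dP_l. \tag{6}
$$

**Selection with labels.** We use the following standard bound (see [12]). Among $J$ fixed classifiers, an empirical risk minimizer satisfies
$$
\mathbb E\mathcal R(\hat f)\le3\min_{j\le J}\mathcal R(f_j)+C\Bigl(\frac{\log2J}{n_l}\Bigr)^{(1+\alpha)/(2+\alpha)}. \tag{7}
$$
Indeed, (B3) bounds the probability that $f_j$ disagrees with the Bayes classifier by $C\mathcal R(f_j)^{\alpha/(1+\alpha)}$. Put $y=(\log2J+x)/n_l$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, each empirical excess risk differs from $\mathcal R(f_j)$ by at most
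$$
C\Bigl(\sqrt{\mathcal R(f_j)^{\alpha/(1+\alpha)}y}+y\Bigr)\le\tfrac12\mathcal R(f_j)+C\bigl(y^{(1+\alpha)/(2+\alpha)}+y\bigr).
$$
Integrating over $x$ and using $\mathcal R\le1$ gives (7).

## B Proof of Theorem 1(a)

We begin with a sketch. The true function has bounded inconsistency, so the candidate in its cell does too. Small inconsistency gives approximate mean-value and coverage inequalities on each level set of the error. We integrate these inequalities and apply (5). This controls moments above $p_\kappa$, and a second integration reaches the endpoint $p_\kappa$ without a logarithmic loss.

### B.1 Concentration

Write $n=n_u$. Let $\hat P_u$ and $\hat\nu$ be the empirical versions of $P_u$ and $\nu$, and set
$$
W=\sup_{j\ge0}\max_{B\in\mathcal A_j}\sqrt{n2^{-jD}}\,
\max\Bigl\{\bigl|\sqrt{\hat P_u(B)}-\sqrt{P_u(B)}\bigr|,\ \bigl|\sqrt{\hat\nu(B)}-\sqrt{\nu(B)}\bigr|\Bigr\}.
$$

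**Lemma 1.** $\mathbb E[S(m)^2+W^2]\le C$.

*Proof.* Condition on all the $\tilde X_i$. The variables $m(\tilde X_i)-m(X_i)$ are then independent, are centered by (B1), and each lies in an interval of length one. By Hoeffding's inequality, the ratio in $S(m)$ indexed by $(j,B)$ exceeds $x$ with probability at most $2\exp(-2x^22^{jD})$.

A binomial proportion $\hat\pi$ with mean $\pi$ satisfies $\mathbb P(|\sqrt{\hat\pi}-\sqrt\pi|>y)\le2e^{-ny^2}$. This follows from Chernoff's bound and $\mathrm{KL}(a\,\|\,\pi)\ge(\sqrt a-\sqrt\pi)^2$.

A union bound now gives
$$
\mathbb P(\max\{S(m),W\}>x)\le6\sum_{j\ge0}\exp\{(C-x^2)2^{jD}\}.
$$
The right side has a Gaussian tail for large $x$. ∎

### B.2 Stability

The next lemma holds for every realization of the sample. Put $\bar p=\max(p_0,p_\kappa)$.

**Lemma 2.** *Let $f\in\mathcal F$ satisfy $|f-m|\le2\epsilon$ on $H$ and $\|f-m\|_\infty\le h\le1$. Put $\Lambda=(S(f)+S(m)+W)/\sqrt n$. If $p_\kappa\ne p_0$, then for every $a>0$,*
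$$
\nu(|f-m|>2\epsilon+2a)\le C\Lambda^2h^{\bar p-p_0}a^{-\bar p}.
$$
*If $p_\kappa=p_0$, the bound holds for $a\le1$ with the extra factor $\log^{p_0+1}(3/a)$.*

*Proof.* The left side vanishes for $a>h$, so we assume $a\le h$. We treat $\Delta=f-m$. The argument for $m-f$ is identical.

Let $g=(\Delta-2\epsilon)_+$, which vanishes on $H$. Write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averaging over a uniform index $i\le n$, and put
$$
U=g(X_i),\qquad V=g(\tilde X_i),\qquad Z=\mathbf 1\{X_i\in H\},\qquad F(a)=\hat{\mathbb P}(U>a)+\hat{\mathbb P}(V>a).
$$
Then $0\le U,V\le h$ and $ZU=0$.

*Step 1: level sets.* Fix $a>0$ and $\gamma\in(0,1]$. Let $j$ be the least integer with $5\cdot2^{-j}\le\gamma$, so that $2^j\le10/\gamma$. A difference of two elements of $\mathcal F_j$ approximates $\Delta$ within $2\cdot2^{-j}$. Threshold this difference at the least multiple of $2^{-j}$ that is at least $2\epsilon+a+2\cdot2^{-j}$. This gives $B\in\mathcal A_j$ with
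$$
\{g>a+\gamma\}\subset B\subset\{g>a\}.
$$
Let $\xi=C\Lambda\gamma^{-D/2}$, with $C$ sufficiently large.

When $\tilde X_i\in B$, we have $V-U\le\Delta(\tilde X_i)-\Delta(X_i)$. The definition of $S$ therefore gives $\hat{\mathbb E}[(V-U)\mathbf 1_B(\tilde X_i)]\le\xi\sqrt{F(a)}$. If $V>a$ but $\tilde X_i\notin B$, then $V\le a+\gamma$. Since $V-U\le V$,
$$
\hat{\mathbb E}[(V-U)\mathbf 1\{V>a\}]\le\hat{\mathbb E}[V\mathbf 1\{a<V\le a+\gamma\}]+\xi\sqrt{F(a)}. \tag{8}
$$

By (B2) and the definition of $W$, both $\sqrt{\kappa\hat P_u(B)}$ and $\sqrt{\nu(B)}$ are at most $\sqrt{\hat\nu(B)}+\xi/2$. Using $x^2-y^2\le2x(x-y)$ and $\hat P_u(B)\le F(a)$, we obtain
$$
\kappa\,\hat{\mathbb P}(U>a+\gamma)\le\hat{\mathbb P}(Z=1,V>a)+\xi\sqrt{F(a)}, \tag{9}
$$
$$
\nu(g>a+\gamma)\le2\,\hat{\mathbb P}(Z=1,V>a)+\xi^2. \tag{10}
$$

Apply (10) with $\gamma=a$, and note that $a^{-D}\le h^{\bar p-p_0}a^{-\bar p}$. It remains to prove the bound in the lemma for $\hat{\mathbb P}(Z=1,V>a)$.

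*Step 2: moments above $p_\kappa$.* Let $p_\kappa<p\le\bar p+1$, $k\in\{0,p_0\}$, and $\tau>0$. Define
$$
\psi(x)=x^{p-1}\min(1,x/\tau)^k,\qquad\Psi(x)=x\psi(x),
$$
$$
M=\hat{\mathbb E}[\Psi(U)+\Psi(V)],\qquad I=\int_0^h\psi(a)a^{-p_0}\,da.
$$
We claim that, with $C$ independent of $p$, $k$, and $\tau$,
$$
M\le C(\kappa-c_p)^{-p_0}\Lambda^2I. \tag{11}
$$

We have $x\psi'(x)\le C\psi(x)$ and $\psi\le\Psi'\le C\psi$. Also, $\psi(x/r)\ge r^{-(p+k)}\psi(x)$ for $r\ge1$. In particular,
$$
\int_0^h\psi F\le\int_0^h\Psi'F=M.
$$

Take $\gamma=\eta a$, where $0<\eta\le1$. Integrate (8) against $\psi'(a)\,da$ and (9) against $\Psi'(a)\,da$, over $(0,h)$. The boundary terms are
$$
\hat{\mathbb E}\bigl[V\bigl(\psi(V)-\psi(V/(1+\eta))\bigr)\bigr]
\quad\text{and}\quad
\kappa\,\hat{\mathbb E}\bigl[\Psi(U)-\Psi(U/(1+\eta))\bigr],
$$
and each is at most $C\eta M$. By Cauchy–Schwarz and $p_0=2+D$, each noise term is at most
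$$
C\Lambda\eta^{-D/2}\int_0^h\psi(a)a^{-1-D/2}\sqrt{F(a)}\,da\le C\Lambda\eta^{-D/2}\sqrt{MI}.
$$
With $R=C\eta M+C\Lambda\eta^{-D/2}\sqrt{MI}$, we therefore have
$$
\hat{\mathbb E}[(V-U)\psi(V)]\le R,\qquad \kappa\,\hat{\mathbb E}\Psi(U)\le\hat{\mathbb E}[Z\Psi(V)]+R. \tag{12}
$$

Since $\psi(x)/x^{p-1}$ is nondecreasing, (5) gives $(x-y)\psi(y)\le c_p\Psi(x)$. Together with $ZU=0$, this yields
$$
(V-U)\psi(V)\ge Z\Psi(V)-c_p\Psi(U).
$$
Thus (12) implies $(\kappa-c_p)\hat{\mathbb E}\Psi(U)\le2R$.

By considering whether $V\ge2U$, we also have $U\psi(V)\le\frac12\Psi(V)+C\Psi(U)$. The first inequality in (12) then gives $\hat{\mathbb E}\Psi(V)\le C\hat{\mathbb E}\Psi(U)+2R$. Hence $M\le CR/(\kappa-c_p)$. Choose $\eta$ to be a small constant times $\kappa-c_p$, and absorb the term $C\eta M$. This proves (11).

*Step 3: the case $p_\kappa\le p_0$.* We use $\hat{\mathbb P}(Z=1,V>a)\le M/\Psi(a)$.

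If $p_\kappa<p_0$, fix $p\in(p_\kappa,p_0)$ and take $k=p_0$ and $\tau=a$. Then $I\le Ca^{p-p_0}$ and $\Psi(a)=a^p$. By (11), the probability is at most $C\Lambda^2a^{-p_0}$.

If $p_\kappa=p_0$, take $k=0$ and $p=p_0+1/\ell$, where $\ell=\log(3/a)$. Then $I\le\ell$, $\kappa-c_p\ge c/\ell$, and $a^{-p}\le ea^{-p_0}$. The probability is at most $C\Lambda^2\ell^{p_0+1}a^{-p_0}$.

*Step 4: the case $p_\kappa>p_0$.* Now let $p=p_\kappa$, so that $p>2$ and $c_p=\kappa$. Fix $\beta\in(0,1)$ with $\beta(1+D)<p-p_0$. Applying (11) with exponent $p+\beta$ and $k=0$ gives
$$
M_\beta:=\hat{\mathbb E}[U^{p+\beta}+V^{p+\beta}]\le C\Lambda^2h^{p+\beta-p_0}. \tag{13}
$$

For $\tau>0$, redefine
$$
\psi(x)=(x-\tau)_+^{p-1},\qquad\Psi(x)=(x-\tau)_+^p,
$$
and use $\gamma(a)=a(a/h)^\beta$. Again integrate (8) against $\psi'$ and (9) against $\Psi'$, over $(0,h)$.

The set $\{a:a<x\le a+\gamma(a)\}$ lies in $[x-\gamma(x),x)$. Also, $\psi'(a)\le pa^{p-2}$ and $\Psi'(a)\le pa^{p-1}$. The boundary terms are therefore at most $Ch^{-\beta}M_\beta$.

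By Cauchy–Schwarz, the noise terms are at most
$$
C\Lambda\int_0^ha^{p-2}\gamma(a)^{-D/2}\sqrt{F(a)}\,da
\le C\Lambda\sqrt{M_\beta}\Bigl(h^{\beta D}\int_0^ha^{p-3-\beta-(1+\beta)D}\,da\Bigr)^{1/2}.
$$
The last integral converges by the choice of $\beta$, and the expression in parentheses is at most $Ch^{p-p_0-\beta}$. Adding the two integrated inequalities and using (13), we get
$$
\hat{\mathbb E}\bigl[(V-U)\psi(V)-Z\Psi(V)+\kappa\Psi(U)\bigr]\le C\Lambda^2h^{p-p_0}. \tag{14}
$$

When $Z=0$, the integrand is nonnegative by (5), applied with $x=(U-\tau)_+$ and $y=(V-\tau)_+$. When $Z=1$, we have $U=0$, and the integrand equals $\tau(V-\tau)_+^{p-1}$. Thus (14) gives
$$
\tau^p\,\hat{\mathbb P}(Z=1,V>2\tau)\le C\Lambda^2h^{p-p_0}.
$$
Taking $\tau=a/2$ completes the proof. ∎

### B.3 The risk bound

By (B5), some cell contains $m$. Its candidate $f^*$ satisfies the hypotheses of Lemma 2, and $S(f^*)\le S(m)+1$. Lemma 1 gives $\mathbb E\Lambda^2\le C/n_u$.

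Suppose $p_\kappa\ne p_0$, and put $\tau=\max(t,4\epsilon)$. Apply Lemma 2 with $a=x/4$, together with $P_l\le\nu/\kappa'$. For $x\ge\tau$, this gives
$$
\mathbb E\,P_l(|f^*-m|>x)\le Cn_u^{-1}h^{\bar p-p_0}x^{-\bar p}.
$$
Integrating this tail in (6) yields
$$
\mathbb E\mathcal R(f^*)\le C\bigl(\tau^{1+\alpha}+n_u^{-1}h^{\bar p-p_0}t^{1-\bar p}\bigr)\le C(t^{1+\alpha}+\epsilon^{1+\alpha}).
$$
The last step uses $h^{\bar p-p_0}=n_ut^{\alpha+\bar p}$. This identity is part of (4) when $p_\kappa>p_0$, and is the definition of $t$ otherwise.

If $h=1$, then $\hat f=f^*$ and we are done. If $h<1$, condition on the unlabeled data and apply (7). By the equality case of (4), the additional risk is at most
$$
C(h^{-D}/n_l)^{(1+\alpha)/(2+\alpha)}=Ct^{1+\alpha}.
$$

Finally, suppose $p_\kappa=p_0$, so that $h=1$. For $4\epsilon\le\tau\le1$, the same integration gives
$$
\mathbb E\mathcal R(\hat f)\le C\bigl(\tau^{1+\alpha}+n_u^{-1}\tau^{1-p_0}\log^{p_0+1}(3/\tau)\bigr).
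$$
Take $\tau=\max\{4\epsilon,(n_u/\log^{p_0+1}(3n_u))^{-1/(\alpha+p_0)}\}$. If this exceeds one, the claimed bound is trivial. ∎

## C Proof of Theorem 1(b)

Let $p=p_\kappa$ and $t=N^{-1/(\alpha+p_0)}$. If $p>p_0$, take $h$ as in Section 3.4. Otherwise take $h=t$. In both cases $t\le h\le1$, and
$$
n_ut^{\alpha+p}h^{p_0-p}=1,\qquad n_lt^{\alpha+2}h^D\le1. \tag{15}
$$

Use the cascade with
$$
\lambda=\frac p{p-1},\qquad T=\lfloor\log_\lambda(h/t)\rfloor,\qquad w=\frac{b't^\alpha}J,
$$
where $b'>0$ is a small constant. Since $\kappa=(\lambda-1)\lambda^{-p}$, we have $w_k=w\lambda^{-pk}$. Moreover, $bt\le u_0\le\lambda bt$ and $J\sum_kw_k\le Cb't^\alpha$. The left side of (3) vanishes for $x<bt$, so (2) and (3) hold when $b'$ is small. Every $\sigma$ therefore gives an admissible instance.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Their unlabeled distributions differ only at the two feeders of $x_{j,T}$. The squared Hellinger distance between them is at most
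$$
Cw_Tu^2\le Cw(t/h)^ph^2\le Cb't^{\alpha+p}h^{p_0-p}.
$$

Their labeled distributions also differ in the label probabilities at the points $x_{j,k}$. This adds at most
$$
C\sum_kw_ku_k^2=Cwu_0^2\sum_{k=0}^T\lambda^{(2-p)k}\le Cb't^{\alpha+2}h^D,
$$
because either $p>2$ or $T=0$.

Squared Hellinger distance is subadditive over products. By (15) and $n_l\le n_u$, it is at most $Cb'$ for the full samples. For small $b'$, their total variation distance is then at most $1/2$. Augmentations give no further information, because $K$ does not depend on $\sigma$.

We finish with Assouad's argument [13]. Draw $\sigma$ uniformly. Pairing sign vectors that differ in coordinate $j$ shows that any learner misclassifies $x_{j,0}$ with probability at least $1/4$. Each such mistake costs $2u_0w$, so the average excess risk is at least
$$
\tfrac12Ju_0w\ge\tfrac12bb't^{1+\alpha}. \qquad ∎
$$

## D Proof of Theorem 2

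**Upper bound.** Put $g_k=(|f_k-m|-\epsilon)_+$, which vanishes on $H$. By (B1) and Jensen's inequality,
$$
g_{k+1}(\tilde X)\le\mathbb E[g_k(X)\mid\tilde X].
$$
Let $U=g_k(X)$, $V=g_{k+1}(\tilde X)$, and $Z=\mathbf 1\{X\in H\}$. For $p>1$, inequality (5) and $ZU=0$ give
$$
0\ge\mathbb E[(V-U)V^{p-1}]\ge\mathbb E[ZV^p]-c_p\,\mathbb EU^p.
$$
By (B2), it follows that
$$
\int g_{k+1}^p\,d\nu\le c_p\int g_k^p\,dP_u\le\frac{c_p}\kappa\int g_k^p\,d\nu.
$$

Choose $p=\lambda/(\lambda-1)$. Then $c_p/\kappa=\lambda^{-(\alpha+p)}$, so $\int g_T^p\,dP_l\le\lambda^{-(\alpha+p)T}/\kappa'$.

Let $\tau=2\max(\epsilon,\lambda^{-T})$. Wherever $|f_T-m|>\tau$, we have $|f_T-m|\le2^p\tau^{1-p}g_T^p$. Substituting into (6) gives $\mathcal R(f_T)\le C\tau^{1+\alpha}$.

**Lower bound.** Use the cascade with this $\lambda$ and $T$, and with $h=1$, $\sigma_1=1$, and $w=b'\lambda^{-\alpha T}$. Since $\kappa/(\lambda-1)=\lambda^\alpha$, we have $w_k=b'(u_k/b)^\alpha$. The sums in (2) and (3) are geometric, so both conditions hold for a small $b'$ independent of $T$.

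We claim that $f_i(x_{1,k})=1/2$ whenever $i+k\le T$. This holds for $i=0$. For $k<T$, the value $f_{i+1}(x_{1,k})$ is an average of the feeders' mean $1/2$, the value $f_i(x_{1,k+1})$, and, if $k=0$, the value $f_i(x_{1,0})$. The claim follows by induction on $i$.

Thus $f_T(x_{1,0})=1/2$, whereas $m(x_{1,0})=1/2+u_0$. The point is misclassified, and
$$
\mathcal R(f_T)\ge2u_0w=2bb'\lambda^{-(1+\alpha)T}. \qquad ∎
$$
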